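# Boosting the Area Under the ROC Curve with Random Pivots

Claude

*Autonomous unpublished manuscript*

## Abstract

Long and Servedio proved that a ranker whose area under the ROC curve is slightly above $1/2$ can be efficiently boosted to one whose area is close to $1$, and that independent misclassification noise does not prevent this if the weak ranker tolerates it. We give a short, self-contained proof of these results, including the version for random examples. The main step is to compare each instance with one randomly chosen example. No node of the booster has to be frozen, and no class probability or ROC curve has to be estimated.

## 1 Introduction

**Background.** A ranking function should place members of a target class above non-members. The area under its ROC curve (AUC) is the probability that it does so for a random member and a random non-member [7]. A constant function scores $1/2$ and a perfect one scores $1$. The boosting problem is to reach $1-\epsilon$ using an algorithm that promises only $1/2+\gamma$.

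Long and Servedio [12] solved this problem in three settings: without noise, with noise when distributions can be handed to the weak ranker, and with noise when only random examples are available. Their proof picks a point on the ROC curve and randomizes the corresponding classifier until its two error rates agree. It then invokes AdaBoost [5] or martingale boosting [11]. With random examples, it also estimates how much of each class reaches each node of a branching program and freezes the nodes where either amount is small. The effects of freezing and of estimation error are bounded partly by reference to [11].

**Our Results.** Theorems 2, 7 and 10 below give the guarantees of Theorems 2, 8 and 10 of [12], using simpler boosters. As in [12], each booster runs for $O(\log(1/\epsilon)/\gamma^2)$ rounds, whatever the noise rate and the class proportions. The only outside results used are the inequalities of Markov, Chebyshev and Hoeffding. The noise-free theorem already had a short proof, given the analysis of AdaBoost or RankBoost [4]. The main saving is in the noisy case, especially with random examples.

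**Related work.** The closest work is [12], and we know of no later simplification of its proof. From [11, 12] we keep the shape of the branching program and the observation that conditioning on a node preserves the noise model. Boosting with branching programs is due to Mansour and McAllester [15], and Kalai and Servedio [10] applied it to noisy data. Adaptive martingale boosting [13] refines the random-walk analysis of [11]. Kalai [9] and Globus-Harris, Harrison, Kearns, Roth and Sorrell [6] also call a weak learner on the cells of a partition, for regression.

Several of our tools are borrowed. Ailon and Mohri [1] used random pivots to turn a pairwise classifier into a ranking. Our pivot identity is a population form of the relation between rank sums and the Mann–Whitney statistic [14]. Our weights are those of AdaBoost with a fixed step, scaled by the number of remaining rounds in the spirit of boost-by-majority [3]. Capping such weights is familiar from MadaBoost [2]. Our final selection step uses the known fact that label noise changes the AUC affinely [16].

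**Methods.** Classify $x$ by whether the weak ranker places it above a random *pivot* $z$. If $x$ and $z$ belong to the same class, the answer is unbiased by symmetry. If they belong to different classes, it is correct with probability equal to the AUC. This replaces the ROC geometry and the equalization of error rates.

AdaBoost's weights are constant on each class within a level set of the current vote, and the AUC ignores class proportions. On such a set, the weak ranker therefore need not be told the weights. This replaces the martingale analysis.

Finally, the symmetry argument holds even for a worthless ranking function. At a node where one class is too rare to train the weak ranker, pairs from different classes are rare too, so its failure costs almost nothing. This makes freezing unnecessary.

**Outline.** Section 2 fixes notation. Section 3 proves two lemmas and the noise-free theorem. Section 4 adds noise, and Section 5 works from random examples.

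## 2 Preliminaries

**Rankings and AUC.** Let $c:X\to\{-1,1\}$ be the target and let $\mathcal D$ be a distribution over instances $x$, labeled by $c(x)$. It is *nontrivial* if both classes have positive probability. Write $\mathcal D^b$ for $\mathcal D$ conditioned on $c=b$, and $\mathcal D_L$ for $\mathcal D$ conditioned on $x\in L$. With $\operatorname{sgn}(0)=0$, the AUC of $h:X\to\mathbf R$ is defined by

$$2\,\mathrm{AUC}(h;\mathcal D)-1=\mathbf E_{u\sim\mathcal D^+,\,v\sim\mathcal D^-}\big[\operatorname{sgn}(h(u)-h(v))\big].\tag{1}$$

A *threshold classifier for $h$* equals $1$ on a set $\{h>\theta\}$ or $\{h\ge\theta\}$ and equals $-1$ elsewhere. Throughout, $\gamma,\epsilon,\delta\in(0,1/2]$.

**Weak Rankers.** We use the notion introduced in [12].

**Definition 1** *An algorithm is a* weak ranker with advantage $\gamma$ *if, on each nontrivial $\mathcal D$, its output $h$ satisfies $\mathrm{AUC}(h;\mathcal D)\ge\frac12+\gamma$.*

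## 3 From a weak ranker to a strong one

This section and the next use the abstract model of [12], in which the booster can evaluate probabilities and hand distributions to the weak ranker.

**Theorem 2** *For every nontrivial $\mathcal D$, a function with AUC at least $1-\epsilon$ can be built from $T=\lceil 2\ln(1/\epsilon)/\gamma^2\rceil$ calls to a weak ranker with advantage $\gamma$. When $\mathcal D$ is supported on $m$ points, the booster runs in time $O(mT\log m)$.*

We first turn a ranking function into a classifier.

**Definition 3** *The* pivot classifier *for $h$ and $z\in X$ outputs $\operatorname{sgn}(h(x)-h(z))$ when this is nonzero. Its value on ties is fixed by one fair coin.*

Every outcome of the coin gives a threshold classifier for $h$.

**Lemma 4** *Let $\mathcal D$ be nontrivial and let $h:X\to\mathbf R$.*

*(a) Fix a class $b$. Draw $x\sim\mathcal D^b$ and $z\sim(1-q)\mathcal D^b+q\mathcal D^{-b}$ independently, and let $g$ be the pivot classifier for $h$ and $z$. Then*
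$$\mathbf E[b\,g(x)]=q\,(2\,\mathrm{AUC}(h;\mathcal D)-1).$$

*(b) For every mixture $\mathcal M$ of $\mathcal D^+$ and $\mathcal D^-$, some threshold classifier $g$ for $h$ has $\mathbf E_{\mathcal M}[cg]\ge\mathrm{AUC}(h;\mathcal D)-\frac12$.*

**Proof:** Averaged over the coin, $b\,g(x)$ is $b\operatorname{sgn}(h(x)-h(z))$. When $z\sim\mathcal D^b$, exchanging $x$ and $z$ shows that its mean is $0$. When $z\sim\mathcal D^{-b}$, its mean is (1). This proves (a).

For (b), draw $z$ from $\frac12\mathcal D^++\frac12\mathcal D^-$. By (a), $cg$ has mean $\mathrm{AUC}(h;\mathcal D)-\frac12$ on each class, and hence under $\mathcal M$. Some pivot and coin do at least as well as the average. $\square$

All our boosters build classifiers $g_1,\dots,g_T:X\to\{-1,1\}$. Put $S_t=g_1+\dots+g_t$, with $S_0=0$. The output is the majority vote $H$, which is $1$ where $S_T\ge0$ and $-1$ elsewhere. Let $\mathcal B=\frac12\mathcal D^++\frac12\mathcal D^-$, and for a parameter $\kappa\in(0,1/2]$ define the weights

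$$w_t(x)=(1-\kappa^2)^{(T-t)/2}\left(\frac{1-\kappa}{1+\kappa}\right)^{c(x)S_t(x)/2}.$$

The initial weight $w_0$ is a constant, at most $e^{-\kappa^2T/2}$.

**Lemma 5** *We have $1-\mathrm{AUC}(H;\mathcal D)\le\mathbf E_{\mathcal B}[\min(1,w_T)]$, and*

$$w_t-w_{t-1}=\frac{\kappa}{1-\kappa^2}\,w_{t-1}\,(\kappa-cg_t).\tag{2}$$

**Proof:** Since $\operatorname{sgn}(H(u)-H(v))=(H(u)-H(v))/2$, equation (1) gives $2\,\mathrm{AUC}(H;\mathcal D)-1=\mathbf E_{\mathcal B}[cH]$. Thus $1-\mathrm{AUC}(H;\mathcal D)=\mathcal B[H\ne c]$. Wherever $H\neq c$ we have $cS_T\le0$, so $w_T\ge1$. This proves the first claim.

Checking the two cases $cg_t=\pm1$ gives $w_t/w_{t-1}=(1-\kappa cg_t)/(1-\kappa^2)$, which is (2). $\square$

**Proof of Theorem 2:** Take $\kappa=\gamma$. In round $t$, call the weak ranker on the distribution $\mathcal D_t$ proportional to $w_{t-1}\mathcal B$. Lemma 4(b), applied to $\mathcal D_t$, supplies a threshold classifier $g_t$ with

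$$\mathbf E_{\mathcal D_t}[cg_t]\ge\gamma.\tag{3}$$

By (2) and (3), $\mathbf E_{\mathcal B}[w_t]$ never increases. So $1-\mathrm{AUC}(H;\mathcal D)\le w_0\le\epsilon$. On $m$ points, one sort and one pass of prefix sums find the best threshold classifier, so a round costs $O(m\log m)$. $\square$

## 4 Boosting weak rankers under misclassification noise

**The noise model.** For $\eta<1/2$, a draw from $\mathcal D^\eta$ is a pair $(x,y)$, where $x\sim\mathcal D$ and $y$ is $c(x)$ flipped independently with probability $\eta$. Put $\rho=1-2\eta$, so that $\mathbf E[y\mid x]=\rho\,c(x)$. As in [12], $\eta$ is known. In the abstract model the booster can then evaluate noise-free probabilities, because for every $E\subseteq X$,

$$\rho\,\mathcal D[x\in E,\ c(x)=b]=\mathcal D^\eta[x\in E,\ y=b]-\eta\,\mathcal D^\eta[x\in E].$$

**Definition 6** *A weak ranker with advantage $\gamma$ is* noise-tolerant *if, for every nontrivial $\mathcal D$ and every $\eta<1/2$, its output on $\mathcal D^\eta$ has AUC at least $\frac12+\gamma$ with respect to $\mathcal D$.*

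**Boosting on level sets.** The *cells* of round $t$ are the level sets of $S_{t-1}$, of which there are at most $t$. We choose $g_t$ separately on each cell, as a threshold classifier or a constant. This makes $H$ a branching program of depth $T$, with one internal node for each cell of each round. Membership in a cell $L$ depends only on $x$, so conditioning $\mathcal D^\eta$ on $L$ gives $(\mathcal D_L)^\eta$. The weak ranker will see only these conditional distributions.

**Theorem 7** *Let $\mathcal D$ be nontrivial and let $\eta<1/2$. From $\mathcal D^\eta$ and a noise-tolerant weak ranker with advantage $\gamma$, one can build a branching program $H$ with $\mathrm{AUC}(H;\mathcal D)\ge1-\epsilon$. Its depth is $T=\lceil2\ln(1/\epsilon)/\gamma^2\rceil$, and at most $T(T+1)/2$ calls are made.*

**Proof:** Define $\kappa$ and $\mathcal D_t$ as in the proof of Theorem 2. It suffices to achieve (3) conditionally on each cell $L$ of positive probability.

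If only one class has positive probability in $L$, use its label. Otherwise, call the weak ranker on $(\mathcal D_L)^\eta$ to get $h$ with $\mathrm{AUC}(h;\mathcal D_L)\ge\frac12+\gamma$. Within $L$, the weight $w_{t-1}$ depends only on the class. Hence $(\mathcal D_t)_L$ is a mixture of $\mathcal D_L^+$ and $\mathcal D_L^-$, and Lemma 4(b) supplies the required classifier. $\square$

## 5 Implementing the booster with random examples

The booster now has only independent draws from $\mathcal D^\eta$. We adopt the conventions of [12]. The booster is given $\eta$ and $p=\min_b\mathcal D[c=b]$. The noise-tolerant weak ranker $A$ achieves advantage $\gamma$ whenever its sample includes at least $m_A\ge1$ examples of each true class. On other samples it may return anything. If it gives no answer within its time bound, we take $h=0$.

We will use an ordinary example from the cell as the pivot. By Lemma 4(a), this helps a class in proportion to the share of the *other* class. A class that dominates the cell gains little, so we occasionally predict the majority label instead.

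**The algorithm.** Set

$$\kappa=\frac\gamma8,\qquad T=\left\lceil\frac{2\ln(2/\epsilon)}{\kappa^2}\right\rceil,\qquad k=\left\lceil\frac{16}{\rho^2}\right\rceil,\qquad \tau=\frac{p\epsilon}{2T^2},\qquad N=\left\lceil\frac{4m_A+2k}{\tau}\right\rceil.$$

In round $t=1,\dots,T$, the algorithm PivotRank draws two fresh samples of size $N$. For each cell $L$, it does the following.

1. Run $A$ on the examples of the first sample that lie in $L$, obtaining $h$.
2. Take the first $k$ examples of the second sample that lie in $L$. Let $z$ be the first instance among them, and let $Y$ be their majority label, with ties broken arbitrarily. If there are fewer than $k$, set $g_t=1$ on $L$ and skip step 3.
3. With probability $2\kappa$, let $g_t$ be the constant $Y$ on $L$. Otherwise let it be the pivot classifier for $h$ and $z$.

All random choices are made during training, so the output $H$ is a deterministic branching program. The weights $w_t$ appear only in the analysis.

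**Lemma 8** *Condition on the rounds before $t$. Fix a cell $L$ and a class $b$ with $a=\mathcal D[x\in L,\ c(x)=b]>0$. Averaging over round $t$ and an independent $x\sim\mathcal D_L^b$,*
$$\mathbf E[b\,g_t(x)]\ge\kappa-\tau/a.$$

**Proof:** Let $a'=\mathcal D[x\in L,\ c(x)=-b]$ and $q=a'/(a+a')$. Let $F_1$ be the event that the first sample has fewer than $m_A$ examples of some true class in $L$. Let $F_2$ be the event that the second sample has fewer than $k$ examples in $L$.

Condition on the first sample, on $h$, and on $F_2$ not occurring. The $k$ examples of step 2 are then independent draws from $(\mathcal D_L)^\eta$, each with $\mathbf E[by]=\rho(1-2q)$. If $q\le1/4$, this mean is at least $\rho/2$, and Chebyshev's inequality gives $\mathbf{Pr}[Y\ne b]\le4/(k\rho^2)\le1/4$. Therefore $\mathbf E[bY]\ge\frac12-6q$, a bound that holds trivially when $q>1/4$.

Put $\Delta=2\,\mathrm{AUC}(h;\mathcal D_L)-1$. (If $q=0$, put $\Delta=0$; only the symmetric case of Lemma 4(a) is then needed.) By Lemma 4(a), the conditional mean of $b\,g_t(x)$ is

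$$(1-2\kappa)\,q\Delta+2\kappa\,\mathbf E[bY]\ \ge\ \kappa+q\big[(1-2\kappa)\Delta-12\kappa\big].$$

Since $\kappa\le1/16$, the bracket is always at least $-2$. Outside $F_1$ it is nonnegative, because then $\Delta\ge2\gamma=16\kappa$. On $F_2$ we use $b\,g_t(x)\ge-1\ge\kappa-2$. Altogether,

$$\mathbf E[b\,g_t(x)]\ge\kappa-2q\,\mathbf{Pr}[F_1]-2\,\mathbf{Pr}[F_2].\tag{4}$$

For any set $E$ and positive integer $j$,

$$\mathcal D[E]\cdot\mathbf{Pr}[\text{fewer than $j$ of $N$ draws lie in }E]\le j/N.$$

Indeed, the left side is the probability that, among $N+1$ draws, at most $j$ lie in $E$ and the last is one of them. By symmetry this is at most $j/(N+1)$.

Apply this bound to each class within $L$, and to $L$ itself. Since $aq\le\min(a,a')$ and $a\le\mathcal D[L]$, we get $aq\,\mathbf{Pr}[F_1]\le2m_A/N$ and $a\,\mathbf{Pr}[F_2]\le k/N$. Substituting into (4) proves the lemma. $\square$

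The error term $\tau/a$ is large only on sets of small probability $a$, so it can simply be averaged.

**Theorem 9** *The output of PivotRank satisfies $\mathbf E[1-\mathrm{AUC}(H;\mathcal D)]\le\epsilon$.*

**Proof:** Let $\phi_t=\min(1,w_t)$, and condition on the rounds before $t$. Consider a piece $L\cap\{c=b\}$ with $\mathcal D$-probability $a>0$. The weight $w_{t-1}$ is constant on it.

If $w_{t-1}\ge1$, then $\phi_t\le\phi_{t-1}$. Otherwise $\phi_t-\phi_{t-1}\le w_t-w_{t-1}$. The expected average of this difference over the piece is at most $\tau/a$, by (2), Lemma 8 and $\kappa/(1-\kappa^2)\le1$.

The piece has $\mathcal B$-probability at most $a/(2p)$, and there are at most $2T$ pieces. So each round increases $\mathbf E_{\mathcal B}[\phi_t]$ by at most $T\tau/p$ in expectation. Lemma 5 now gives

$$\mathbf E[1-\mathrm{AUC}(H;\mathcal D)]\le w_0+\frac{T^2\tau}{p}\le\frac\epsilon2+\frac\epsilon2.\qquad\square$$

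By Markov's inequality, one run with $\epsilon\delta$ in place of $\epsilon$ already succeeds with probability $1-\delta$. The usual repetition makes the dependence on $\delta$ logarithmic.

**Theorem 10** *Let $\mathcal D$ be nontrivial, let $\eta<1/2$, and let $A$ be a noise-tolerant weak ranker with advantage $\gamma$. Using*
$$m_A\cdot\mathrm{poly}\!\left(\frac1\epsilon,\frac1\gamma,\frac1{1-2\eta},\frac1p\right)\cdot\log\frac1\delta$$
*draws from $\mathcal D^\eta$, one can build a branching program $H$ of depth $O(\log(1/\epsilon)/\gamma^2)$ that has $\mathrm{AUC}(H;\mathcal D)\ge1-\epsilon$ with probability at least $1-\delta$. Apart from running $A$ and evaluating its outputs, the time is polynomial in the number of draws.*

**Proof:** Run PivotRank independently $R=\lceil\log_2(2/\delta)\rceil$ times, with $\epsilon/4$ in place of $\epsilon$. By Markov's inequality, each run has AUC at least $1-\epsilon/2$ with probability at least $1/2$. So some run does, except with probability $\delta/2$.

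For a fixed candidate $H$ and independent noisy examples $(x,y)$ and $(x',y')$,

$$\mathbf E\big[(H(x)-H(x'))\,y\big]=2\rho\,p(1-p)\big(\mathbf E_{\mathcal D^+}[H]-\mathbf E_{\mathcal D^-}[H]\big)=8\rho\,p(1-p)\big(\mathrm{AUC}(H;\mathcal D)-\tfrac12\big).$$

Output the candidate for which this statistic has the largest average over $n=\lceil8\ln(4R/\delta)/(\rho p\epsilon)^2\rceil$ fresh pairs.

Hoeffding's inequality [8] says that an average of $n$ independent variables in $[-2,2]$ differs from its mean by more than $s$ with probability at most $2e^{-ns^2/8}$. Thus all $R$ averages are within $\rho p\epsilon$ of their means, except with probability $\delta/2$. Since $8\rho p(1-p)\ge4\rho p$, the chosen candidate then has AUC within $\epsilon/2$ of the best.

The total number of draws is

$$2RTN+2n=O\!\left(\left(\frac{T^3(m_A+\rho^{-2})}{p\epsilon}+\frac1{(\rho p\epsilon)^2}\right)\log\frac1\delta\right),$$

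with $T=O(\log(1/\epsilon)/\gamma^2)$. The booster's own work consists of routing these examples through the programs, counting, and tossing coins. $\square$
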